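# Optimal Safe Improvement Bounds for Reward-based Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trust-region methods for risk-averse reinforcement learning rest on safe improvement bounds, in which the value of a new policy is at least a surrogate minus a penalty. Bonetti (2022) proved such bounds for two measures of the per-step reward, the Mean-RMAD and the RCVaR. We prove one for every law-invariant coherent risk measure, and we show that its penalty is optimal, measure by measure, up to an absolute constant. For the RCVaR at level α, the known penalty coefficient can reach $4\gamma/(\alpha(1-\gamma)^2)$. With the same hypotheses and the same surrogate, we replace it by its square root times a factor that tends to one as α tends to zero, and this leading constant is exact. For the Mean-RMAD, we remove a first-order term that can freeze the known algorithm at non-stationary policies. We also determine the optimal coefficient for Gaussian policies.

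**Key-words:** risk-averse reinforcement learning; trust region; monotonic improvement; coherent risk measure; CVaR; lower bound

## 1. Introduction

An agent that learns on a real system should limit the risk of its behaviour, and it should also avoid updates that make this behaviour worse. Reward-based risk measures (Bisi et al., 2020) serve the first goal by evaluating the distribution of the per-step reward. Safe improvement bounds (Kakade and Langford, 2002; Schulman et al., 2015) serve the second. The penalty in such a bound determines how large a step can be certified.

Bonetti (2022) combined the two ideas for the reward-based mean-mean absolute deviation (Mean-RMAD) and the reward-based conditional value at risk (RCVaR); see also Bonetti et al. (2023). The method is to transform the reward and apply a risk-neutral bound. It needs a suitable transformation for each measure, and it pays for the whole range of the transformed reward, which is $1/\alpha$ for the RCVaR.

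We work with probabilities of events instead. Our main tool says that the error of the usual surrogate on a rare event scales with the *square root* of its probability. This leads to the optimal penalty for every law-invariant coherent measure.

Section 2 fixes the notation. Section 3 gives the general bound, its optimality and the resulting algorithm. Sections 4 and 5 treat the Mean-RMAD and the RCVaR, and Section 6 treats Gaussian and softmax policies. Section 7 discusses earlier work. All proofs are in the appendices.

## 2. Preliminaries

**Markov Decision Processes.** We consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma,\mu)$ with standard Borel spaces, $\gamma\in(0,1)$ and stationary Markovian policies. Rewards lie in $[0,1]$. For rewards in $[-R_{max},R_{max}]$, multiply every penalty by $2R_{max}$.

Let $d_{\mu,\pi}$ be the normalized discounted occupancy measure. For a bounded function $f(s,a)$, let $A^f_\pi$ be the advantage function of $\pi$ with reward $f$. Given an update from $\pi$ to $\tilde\pi$, we write

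$$J_\pi(f)=\mathbb E_{d_{\mu,\pi}}[f],\qquad \mathbb A(f)=\mathop{\mathbb E}_{s\sim d_{\mu,\pi},\,a\sim\tilde\pi(\cdot|s)}[A^f_\pi(s,a)],\qquad \hat J(f)=J_\pi(f)+\mathbb A(f).$$

Thus $\hat J(f)$ is the usual trust-region prediction of $J_{\tilde\pi}(f)$. The size of the update, assumed finite, is

$$\kappa=\kappa(\pi,\tilde\pi)=\frac{D^{max}_{KL}}{1-\gamma},\qquad D^{max}_{KL}=\sup_s D_{KL}\big(\pi(\cdot|s)\,\|\,\tilde\pi(\cdot|s)\big).$$

We denote by $F$ and $\tilde F$ the distribution functions of $R$ under $d_{\mu,\pi}$ and $d_{\mu,\tilde\pi}$.

**Risk-Measures.** Throughout, $\eta$ is a law-invariant coherent risk measure on the bounded random variables of an atomless standard probability space. Larger values are better, so $\eta$ is concave, monotone, translation equivariant and positively homogeneous. We regard it as a function of the distribution and set $\eta_\pi=\eta(F)$.

We use the representation theorem of Kusuoka (2001), whose continuity hypothesis was removed by Jouini et al. (2006). There is a family $\mathcal G$ of nondecreasing concave functions $g:[0,1]\to[0,1]$, with $g(0)=0$ and $g(1)=1$, such that every distribution function $G$ on $[0,1]$ satisfies

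$$\eta(G)=1-\sup_{g\in\mathcal G}\int_0^1 g(G(x))\,dx. \tag{1}$$

Put $\phi(p)=\sup_{g\in\mathcal G}g(p)$, and $\phi(p)=1$ for $p>1$. A reward equal to 0 with probability $p$ and to 1 otherwise has value $1-\phi(p)$. On $[0,1]$ we have $\phi(p)\ge p$.

**Neutral Updates.** Our lower bounds use the following notion.

**Definition 2.1 (Neutral Update).** *An update is* neutral *if $\mathbb A(u\circ R)=0$ for every bounded measurable $u$.*

Consider any surrogate that depends only on $F$ and on the expected advantages of transformed rewards, and that is exact at $\tilde\pi=\pi$. This includes the surrogates of Bonetti (2022) and all of ours. On a neutral update it equals $\eta_\pi$, so the penalty alone must cover the loss.

## 3. Safe Improvement for Coherent Reward-based Objectives

### 3.1. The General Bound

**Lemma 3.1 (Rare-Event Performance Difference Lemma).** *Let $B\subseteq\mathcal S\times\mathcal A$ be measurable, $p=J_\pi(\mathbf 1_B)$ and $\tilde p=J_{\tilde\pi}(\mathbf 1_B)$. For every $q\in(0,1]$ with $q\ge p$,*

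$$\min\{\tilde p,q\}\le p+\mathbb A(\mathbf 1_B)+2\,(1+5q^{1/6})\sqrt{\gamma q}\;\kappa .$$

*If $2\gamma\kappa<1$, the factor $1+5q^{1/6}$ can be replaced by $(1-\sqrt{2\gamma\kappa})^{-1}$.*

We apply the lemma to the events $\{R\le x\}$. Their predicted probabilities need not form a distribution function, so we first correct them.

**Definition 3.1 (Surrogate and Penalty).** *Let*

$$b(x)=\min\Big\{1,\max\big\{\hat J(\mathbf 1_{R\le x}),\tfrac12F(x)\big\}\Big\},\qquad \check F(x)=\inf_{x'\ge x}b(x').$$

*The surrogate and the penalty function of $\eta$ are*

$$\mathcal L_\pi(\tilde\pi)=\eta(\check F),\qquad \omega(t)=\sup_{0<p\le1}\phi(p)\min\Big\{1,\frac t{\sqrt p}\Big\}.$$

The function $\check F$ is a distribution function on $[0,1]$ (Appendix A), and it equals $F$ on neutral updates.

**Theorem 3.1 (General Safe Improvement Bound).** *For every law-invariant coherent $\eta$, every MDP and every update,*

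$$\mathcal L_\pi(\tilde\pi)-\omega(17\kappa)\;\le\;\eta_{\tilde\pi}\;\le\;\mathcal L_\pi(\tilde\pi)+\phi(\kappa).$$

Since $\omega(17t)\le17\,\omega(t)$, the next result shows that the penalty is optimal up to an absolute constant, for each measure and each trust-region radius $t\le1$.

**Theorem 3.2 (Optimality of the Penalty).** *For every $\gamma\in[1/2,1)$ there is an MDP with three states and three actions with the following property. For every law-invariant coherent $\eta$ and every $t\in(0,1]$, some neutral update with $\kappa\le t$ satisfies*

$$\eta_{\tilde\pi}\le\eta_\pi-\omega(t)/25000 .$$

Table 1 evaluates $\omega$ on some examples. The mean-semideviation of order $r$ is $\mathbb E Z-\beta\|(Z-\mathbb EZ)_-\|_r$, with $\beta\in[0,1]$. For $r=2$ it is the Mean-Squared Root Semi-Volatility, for which Table 1 of Bonetti (2022) lists a performance difference lemma as unknown.

| Measure | $\phi(p)$ for $p>0$ | Order of the optimal penalty, $\kappa\le1$ |
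|---|---|---|
| Mean-RMAD, $\lambda\le1/2$ | $p+2\lambda p(1-p)$ | $\kappa$ |
| RCVaR | $\min\{1,p/\alpha\}$ | $\min\{1,\kappa/\sqrt\alpha\}$ |
| Mean-semideviation, $1\le r\le2$ | $p+\beta p^{1/r}(1-p)$ | $\kappa$ |
| Mean-semideviation, $r>2$ | $p+\beta p^{1/r}(1-p)$ | $\kappa+\beta\kappa^{2/r}$ |
| Essential infimum | $1$ | $1$ |

*Table 1: Optimal penalties for $\gamma\ge1/2$. A penalty linear in $D^{max}_{KL}$ exists if and only if $\phi(p)=O(\sqrt p)$.*

### 3.2. Monotonic Improvement and Convergence

Maximizing the lower bound gives Algorithm 1. As in the exact algorithms of Bonetti (2022), we assume exact expectations and that the maximum is attained.

**Algorithm 1** Trust-region optimization of a coherent reward-based measure

1. **Input:** policy class $\Pi$, initial policy $\pi_0\in\Pi$, number of iterations $K$.
2. **For** $k=0,\dots,K-1$, choose
$$\pi_{k+1}\in\arg\max_{\pi\in\Pi}\big\{\mathcal L_{\pi_k}(\pi)-\omega(17\kappa(\pi_k,\pi))\big\}.$$

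**Corollary 3.1 (Monotonic Improvement and Convergence).** *Algorithm 1 satisfies $\eta_{\pi_{k+1}}\ge\eta_{\pi_k}$ for all $k$. Moreover, there is $k<K$ such that every $\pi\in\Pi$, with $\kappa=\kappa(\pi_k,\pi)$, satisfies*

$$\eta_\pi\le\eta_{\pi_k}+\frac1K+\phi(\kappa)+\omega(17\kappa).$$

If $\phi(p)\le Cp$, as for the Mean-RMAD and the RCVaR, the last two terms sum to at most $18C\kappa$. When $\kappa$ is quadratic in the parameter change, the corollary is then a stationarity guarantee: up to a second-order term, no policy improves on $\pi_k$ by more than $1/K$.

## 4. Mean-RMAD Optimization

Let $\bar J_\pi=J_\pi(R)$ and $\eta^\lambda_\pi=\bar J_\pi-\lambda J_\pi(|R-\bar J_\pi|)$. Theorem 4.2 of Bonetti (2022) reads

$$\eta^\lambda_{\tilde\pi}\ge\eta^\lambda_\pi+\mathbb A\big(R-\lambda|R-\bar J_\pi|\big)-\lambda|\mathbb A(R)|-4\gamma(\epsilon_\lambda+\lambda\epsilon)\,\kappa, \tag{2}$$

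where $\epsilon_\lambda$ and $\epsilon$ are maximal absolute advantages, which can be of order $1/(1-\gamma)$. The term $\lambda|\mathbb A(R)|$ is of first order in the step, and it can block all progress.

**Proposition 4.1 (Stalling).** *For $\lambda=1/2$ there are an MDP and a policy class $\{\pi_\theta:0<\theta<1\}$ with $\eta^\lambda_{\pi_\theta}=\frac14-\frac18\theta(1-\theta)$ such that, from every policy, the right side of (2) is maximized only by not moving.*

Centring the deviation at the *predicted* mean removes this term.

**Theorem 4.1 (Mean-RMAD Safe Improvement Bound).** *Let $m=\hat J(R)$. For every $\lambda\ge0$,*

$$\Big|\eta^\lambda_{\tilde\pi}-\big(m-\lambda\hat J(|R-m|)\big)\Big|\le(1+2\lambda)\,\kappa .$$

*If $\lambda\le1/2$ and Algorithm 1 maximizes the resulting lower bound, Corollary 3.1 holds with $2(1+2\lambda)\kappa$ in place of its last two terms.*

## 5. RCVaR Optimization

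For $\alpha\in(0,1)$, the RCVaR is $\eta^\alpha_\pi=1-\frac1\alpha\int_0^1\min\{F(x),\alpha\}\,dx$. Let $\rho=\inf\{x:F(x)\ge\alpha\}$ and

$$L^\alpha_\pi(\tilde\pi)=\eta^\alpha_\pi-\tfrac1\alpha\,\mathbb A\big((\rho-R)_+\big).$$

Theorem 5.2 of Bonetti (2022), in the form used in Algorithm 3 there, has this surrogate and the penalty $\frac{4\gamma\epsilon}{1-\gamma}D^{max}_{KL}$. Here $\epsilon$ is the maximal absolute advantage for the reward $(\rho-R)_+/\alpha$. When one action can cause a permanent failure, $\epsilon$ can approach $1/(\alpha(1-\gamma))$, and the coefficient approaches $4\gamma/(\alpha(1-\gamma)^2)$. Asymptotically, the right coefficient is the square root of this number.

**Theorem 5.1 (Sharp RCVaR Safe Improvement Bound).**

*(a) For every MDP and every update,*

$$\eta^\alpha_{\tilde\pi}\ge L^\alpha_\pi(\tilde\pi)-(1+5\alpha^{1/6})\,\frac{2\sqrt\gamma}{(1-\gamma)\sqrt\alpha}\,D^{max}_{KL}.$$

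*If $2\gamma\kappa<1$, the factor $1+5\alpha^{1/6}$ can be replaced by $(1-\sqrt{2\gamma\kappa})^{-1}$.*

*(b) Fix $\gamma\in(0,1)$ and $c<1$. For all small enough $\alpha$, some neutral update in a three-state MDP satisfies*

$$\eta^\alpha_{\tilde\pi}<\eta^\alpha_\pi-c\,\frac{2\sqrt\gamma}{(1-\gamma)\sqrt\alpha}\,D^{max}_{KL}.$$

The bound in (a) is an equality at $\tilde\pi=\pi$, so RCVaR-TRPO remains monotonic with the new penalty. On a particular MDP with small $\epsilon$ the earlier penalty can be the smaller one. Since the surrogate is the same, one can always use the minimum of the two.

## 6. Gaussian and Softmax Policies

The lower bounds above rely on actions that are taken very rarely. Smaller penalties are possible if the divergence also controls the tails of the likelihood ratio.

Suppose that $\pi(\cdot|s)$ and $\tilde\pi(\cdot|s)$ are equivalent, with ratio $w=d\tilde\pi/d\pi$, and that $\mathcal K_s(z)=\ln\mathbb E_{a\sim\pi(\cdot|s)}[w^z]$ is finite for all real $z$. Define

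$$D_*=\tfrac12\sup_{s,z}\mathcal K_s''(z),\qquad\kappa_*=D_*/(1-\gamma).$$

For Gaussian policies with a common covariance and arbitrary mean functions, $D_*=D^{max}_{KL}$. For softmax policies whose logit changes lie, in each state, in an interval of length $\Delta$, we have $D_*\le\Delta^2/8$.

Let $\ell(p)=1/\ln(8/p)$, with $\ell(0)=0$. Let $\Lambda_\eta\le\infty$ be the least constant such that

$$|\eta(G)-\eta(G')|\le\Lambda_\eta\sup_x|\ell(G(x))-\ell(G'(x))|$$

for all distinct distribution functions on $[0,1]$. By (1) and $g'(p)\le\phi(p)/p$, we have $\Lambda_\eta\le\sup_p\phi(p)\ln^2(8/p)$. So $\Lambda_\eta$ is finite for mean-semideviations of every finite order. For the RCVaR it equals $\ln^2(8/\alpha)$, as two-point laws show.

**Theorem 6.1 (Optimal Coefficient for Light-Tailed Updates).**

*(a) If $\Lambda_\eta$ and $\kappa_*$ are finite, then $\eta_{\tilde\pi}\ge\mathcal L_\pi(\tilde\pi)-4\Lambda_\eta\kappa_*$.*

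*(b) Let $\gamma\ge1/2$ and $\phi(0+)=0$. Suppose that a finite $C\ge0$ satisfies $\eta_{\tilde\pi}\ge\eta_\pi-C\kappa_*$ in all MDPs with discount $\gamma$, for all neutral updates between unit-variance Gaussian policies. Then $C\ge c\Lambda_\eta$, where $c>0$ is an absolute constant.*

## 7. Related work

The closest results are Theorems 4.2 and 5.2 of Bonetti (2022), which follow the Mean-Volatility bound of Bisi et al. (2020). Ma et al. (2022) give a trust-region bound for the steady-state mean-semivariance and leave the coherent mean-semideviation to future work. Kim and Oh (2022) treat constraints on a Gaussian approximation of the return CVaR. Xia and Glynn (2022) obtain a difference formula and local convergence for the long-run CVaR.

Risk-neutral bounds have been sharpened by Achiam et al. (2017), Vaswani et al. (2022) and Li et al. (2025). In finite MDPs, the guarantee of Vaswani et al. implies the first part of our Lemma A.1 up to a constant, and we claim no novelty for that lemma. Applied to the transformed reward, it gives the RCVaR coefficient $1/(\alpha(1-\gamma))$. All these bounds scale with the size of the transformed reward or of its advantage, so their worst case remains proportional to $1/\alpha$.

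Several of our tools come from earlier work. Mixtures of policies go back to Kakade and Langford (2002), and Tang et al. (2020) expand the return in powers of the policy change. Yuan et al. (2022) use the martingale structure of the score to save a horizon factor. Passing from distribution functions to risk measures is common in estimation (Liang and Luo, 2023). The quantity $D_*$ is a variant of the concentrated divergences of Bun and Steinke (2016). Corollary 3.1 uses the standard argument for optimization with two-sided models (see Davis and Drusvyatskiy, 2019).

## 8. Conclusions

For a law-invariant coherent measure of the per-step reward, the price of a safe update is determined by the function $\phi$, which records how the measure weighs a single bad event. We found this price up to an absolute constant for every such measure, and with the exact leading constant for the RCVaR.

Optimality here is meant in the worst case over MDPs, among surrogates built from expected advantages. The convergence guarantee is local, and it assumes exact expectations. Bounds that include the estimation error are a natural next step.

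## A. Stopped trajectories

Put $H=1/(1-\gamma)$. Let $N$ be independent of the trajectory, with $\Pr(N=n)=(1-\gamma)\gamma^{n-1}$ for $n\ge1$. Let $\mathbb P_\pi$ be the law of $(N;s_1,a_1,\dots,s_N,a_N)$, where $s_1\sim\mu$. The last pair has law $d_{\mu,\pi}$, and we identify a set $B$ with the event $\{(s_N,a_N)\in B\}$. We have

$$\mathbb E\binom Nk=\gamma^{k-1}H^k\quad(k\ge1),\qquad \mathbb Ee^{vN}=\frac{1-\gamma}{e^{-v}-\gamma}\le\frac1{1-Hv}\quad(0\le v<1/H). \tag{3}$$

Let $\pi^z=(1-z)\pi+z\tilde\pi$. Given $N=n$, the law $\mathbb P_{\pi^z}$ is a polynomial in $z$. Its derivative is a sum of $n$ terms, in each of which one action kernel is replaced by $\tilde\pi-\pi$, so it has total variation at most $2n$. Hence $\mathbb P_{\pi^z}$ is continuously differentiable on $[0,1]$.

At $z=0$, integrate $f(s_N,a_N)$ against this derivative. The terms with the replacement at step $i$ sum to

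$$(1-\gamma)\gamma^{i-1}\,\mathbb E_\pi\Big[\int A_\pi^f(s_i,a)\,\tilde\pi(da|s_i)\Big].$$

Summing over $i$ gives

$$\mathbb A(f)=\frac{d}{dz}J_{\pi^z}(f)\Big|_{z=0}. \tag{4}$$

So $\hat J$ is integration against the finite signed measure $\hat{\mathbb P}=\mathbb P_\pi+\frac d{dz}\mathbb P_{\pi^z}|_{z=0}$, which has mass one. In particular $b$ is right-continuous, equals 0 on $(-\infty,0)$ and equals 1 on $[1,\infty)$. It follows that $\check F$ is a distribution function.

Let $w$ be the density of the absolutely continuous part of $\tilde\pi$ with respect to $\pi$, and put $w_t=w(s_t,a_t)$. Since $\tilde\pi-\pi\ge(w-1)\pi$,

$$\hat{\mathbb P}\ge\Big(1+\sum_{t\le N}(w_t-1)\Big)\mathbb P_\pi, \tag{5}$$

with equality when $\tilde\pi\ll\pi$.

**Lemma A.1 (Uniform Error).** *If $f$ takes values in an interval of length one, then $|J_{\tilde\pi}(f)-\hat J(f)|\le\kappa$. Moreover, $\frac12J_\pi(\mathbf 1_B)\le J_{\tilde\pi}(\mathbf 1_B)+\kappa$ for every $B$.*

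*Proof.* Let $Y=\sum_{t\le N}\ln w_t$. Then $Y$ is $\mathbb P_\pi$-integrable and $\kappa':=-\mathbb E_\pi Y\le\kappa$. We have $\mathbb P_{\tilde\pi}\ge e^Y\mathbb P_\pi\ge(1+Y)\mathbb P_\pi$. By (5), also $\hat{\mathbb P}\ge(1+Y)\mathbb P_\pi$. In both cases the excess is a positive measure of mass $\kappa'$. After shifting $f$ into $[0,1]$, both integrals of $f$ therefore lie in the same interval of length $\kappa'$.

For the second claim, note that $e^Y+(e^Y-1-Y)\ge\ln2>\frac12$. The bracket is nonnegative and has mean at most $\kappa$. Integrate over $B$. ■

## B. A three-state MDP

Let $\mathcal S=\mathcal A=\{0,1,2\}$, with initial state 0. The next state is $\min\{2,s+a\}$, and $R(s,a)=\mathbf 1\{s+a<2\}$. Put $h=\gamma H$. For $0\le y\le x\le h$, the policy $\pi_{x,y}$ plays the actions $0,1,2$ in every state with probabilities

$$1-x/h,\qquad(x-y)/h,\qquad y/h .$$

Let $p$ be the occupancy probability of the reward 0, so that $\eta_\pi=1-\phi(p)$. Let $p^{(1)}$ be the same probability when starting from state 1. Conditioning on the first action gives

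$$p^{(1)}=\tfrac xh+\gamma\big(1-\tfrac xh\big)p^{(1)},\qquad p=\tfrac yh+\gamma\tfrac{x-y}hp^{(1)}+\gamma\big(1-\tfrac xh\big)p,$$

and hence

$$p=\frac{y+x^2}{\gamma(1+x)^2}.$$

Put $v=(x-y)/(1+x)$ and consider the update from $\pi_{x,y}$ to $\pi_{x+d,\,y-2vd}$. In the polynomial $y-2vd+(x+d)^2-\gamma p(1+x+d)^2$, the constant and linear terms in $d$ vanish. The new probability $\tilde p$ therefore satisfies

$$\tilde p-p=\frac{(1-\gamma p)\,d^2}{\gamma(1+x+d)^2}. \tag{6}$$

Mixing the two policies with weight $z$ replaces $d$ by $zd$. By (4) and (6), $\mathbb A(\mathbf 1_{R=0})=0$. As $R$ takes only two values, **the update is neutral**. The three action probabilities change by $-d/h$, $(1+2v)d/h$ and $-2vd/h$, and $\gamma\kappa=hD^{max}_{KL}$.

## C. Proofs

### C.1. Proof of Lemma 3.1 (Rare-Event Performance Difference Lemma)

Write $\mathbb A=\mathbb A(\mathbf 1_B)$, $D=D^{max}_{KL}$ and $p(z)=J_{\pi^z}(\mathbf 1_B)$. In Steps 1 and 2 we assume $2\gamma\kappa<1$.

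*Step 1: expansion at an interior point.* Let $\bar\pi=\frac13\pi+\frac23\tilde\pi$, and let $u=d(\tilde\pi-\pi)/d\bar\pi$, a bounded function. We use the elementary inequality

$$3(a-a')^2\le(2a+4a')\big(a\ln(a/a')-a+a'\big)\qquad(a,a'\ge0)$$

from the usual proof of Pinsker's inequality (Tsybakov, 2009, Lemma 2.5). Applied to the densities of $\pi$ and $\tilde\pi$, it shows that in every state

$$\int u\,d\bar\pi=0,\qquad\int u^2\,d\bar\pi\le2D.$$

Let $e_k(n)$ be the $k$-th elementary symmetric polynomial of $u_1,\dots,u_n$, where $u_t=u(s_t,a_t)$. Then $e_k(n)=e_k(n-1)+u_ne_{k-1}(n-1)$. Under $\bar\pi$, the variable $u_n$ has conditional mean zero given the past, so

$$\mathbb E_{\bar\pi}[e_k(n)^2]\le\mathbb E_{\bar\pi}[e_k(n-1)^2]+2D\,\mathbb E_{\bar\pi}[e_{k-1}(n-1)^2].$$

By induction, $\mathbb E_{\bar\pi}[e_k(n)^2]\le\binom nk(2D)^k$. By (3), $\mathbb E_{\bar\pi}[e_k(N)^2]\le\gamma^{k-1}(2\kappa)^k$ for $k\ge1$. Put $c_k=\mathbb E_{\bar\pi}[e_k(N)\mathbf 1_B]$. The Cauchy-Schwarz inequality gives

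$$|c_k|\le2\kappa\sqrt{\gamma\,p(2/3)}\;(2\gamma\kappa)^{(k-2)/2}\qquad(k\ge2).$$

The density of $\mathbb P_{\pi^z}$ with respect to $\mathbb P_{\bar\pi}$ is $\prod_t(1+(z-\frac23)u_t)$. Hence $p(z)=\sum_kc_k(z-\frac23)^k$. The geometric moment bound justifies both the exchange of sum and expectation and termwise differentiation. By (4),

$$\tilde p-p-\mathbb A=p(1)-p(0)-p'(0)=\sum_k\tau_kc_k,\qquad \tau_k=\frac{1+(-1)^k2^{k-1}(3k-2)}{3^k}.$$

The first coefficients are $0,0,1,-1,1$. For $k\ge4$, induction gives $1+2^{k-1}(3k-2)\le3^k$. So $|\tau_k|\le1$ for all $k$, and

$$\tilde p-p-\mathbb A\le\frac{2\kappa\sqrt{\gamma\,p(2/3)}}{1-\sqrt{2\gamma\kappa}}. \tag{7}$$

*Step 2: stopping at level $q$.* Let $q>p$ be any real number. Let $z_*\in(0,1]$ be the largest $z$ such that $p(\cdot)\le q$ on $[0,z]$. The update from $\pi$ to $\pi^{z_*}$ has advantage $z_*\mathbb A$. By convexity of the divergence, its size is at most $z_*\kappa$. Applying (7) to it,

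$$p(z_*)-p\le z_*\Big(\mathbb A+\frac{2\kappa\sqrt{\gamma q}}{1-\sqrt{2\gamma\kappa}}\Big).$$

If $z_*=1$, the bracket is at least $\tilde p-p$. Otherwise the left side equals $q-p>0$, so the bracket is at least $q-p$. This proves the second statement of the lemma. The case $q=p$ follows by letting $q\downarrow p$.

*Step 3: arbitrary $\kappa$.* Let $\vartheta=q^{1/6}/2$, so that $(1-\vartheta)^{-1}\le1+q^{1/6}$. If $2\gamma\kappa\le\vartheta^2$, Step 2 gives the claim. Otherwise let $z=\vartheta^2/(2\gamma\kappa)<1$ and apply Step 2 to the update from $\pi$ to $\pi^z$:

$$0\le p+z\mathbb A+2z\kappa\sqrt{\gamma q}\,(1+q^{1/6}).$$

Since $q-p+p/z\le q/z$, this gives

$$q-p-\mathbb A\le q/z+2\kappa\sqrt{\gamma q}\,(1+q^{1/6}).$$

Finally, $q/z=8\gamma\kappa q^{2/3}\le2\kappa\sqrt{\gamma q}\cdot4q^{1/6}$. ■

### C.2. Proof of Theorem 3.1 (General Safe Improvement Bound)

Fix $x$ and put $p=F(x)$, $\tilde p=\tilde F(x)$ and $t=17\kappa$. Suppose that $\tilde p>b(x)$. Then $b(x)<1$, so $b(x)\ge\hat J(\mathbf 1_{R\le x})$ and $p\le2b(x)<2\tilde p$. Lemma 3.1 with $q=\max\{p,\tilde p\}$ gives

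$$\tilde p-b(x)\le12\kappa\sqrt{2\tilde p}\le t\sqrt{\tilde p}.$$

In all cases, therefore, $b(x)\ge T(\tilde F(x))$, where $T(v)=(v-t\sqrt v)_+$. Since $T$ and $\tilde F$ are nondecreasing, $\check F\ge T\circ\tilde F$.

For $g\in\mathcal G$ and $v>0$, concavity gives $g(T(v))\ge(1-t/\sqrt v)_+\,g(v)$. Hence

$$g(v)-g(T(v))\le\phi(v)\min\{1,t/\sqrt v\}\le\omega(t).$$

The left side vanishes at $v=0$. So $g\circ\tilde F\le g\circ\check F+\omega(t)$, and (1) gives the lower bound.

By Lemma A.1, $\check F\le b\le\tilde F+\kappa$. Each $g$ is subadditive, so $g\circ\check F\le g\circ\tilde F+\phi(\kappa)$. This gives the upper bound. ■

### C.3. Proof of Theorem 3.2 (Optimality of the Penalty)

We use the MDP of Appendix B, where now $h\ge1$.

*An update from $p=0$.* Take $x=y=0$ and $d=t/4$. Then $\kappa=-H\ln(1-d/h)\le2d/\gamma\le t$, and (6) gives $\sqrt{\tilde p}\ge t/5$.

*An update from any $p\in[t^2/25,1/16]$.* Take $y=x^2$. By continuity there is $x\in(0,1/4]$ with $p=2x^2/(\gamma(1+x)^2)$. It satisfies $x\ge\sqrt p/2\ge t/10$. Take $d=\sqrt{tx/160}\le x/4$. Since $0\le v\le x$, we have $y-2vd\ge x^2/2$, and the new policy is well defined. Bounding the Kullback-Leibler divergence by the $\chi^2$ divergence,

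$$\gamma\kappa\le\frac{d^2}{h-x-d}+\frac{(1+2v)^2d^2}{x-y}+\frac{4v^2d^2}{y-2vd}\le2d^2+\frac{3d^2}x+8d^2\le\frac{11d^2}{2x}.$$

So $\kappa\le11d^2/x\le t$. By (6), $\tilde p-p\ge d^2/2\ge t\sqrt p/640$. Since $t\le5\sqrt p$, this implies $\sqrt{\tilde p}\ge\sqrt p+t/1500$.

*Chaining.* Fix $q\in(0,1/16]$. The two constructions give probabilities $0=p_0<p_1<\dots<p_n$ with $p_n\ge q$ and $n\le1+1500\sqrt q/t$. Each consecutive pair is realized by a neutral update with $\kappa\le t$. The losses $\phi(p_{i+1})-\phi(p_i)$ sum to at least $\phi(q)$, so one of them is at least

$$\tfrac1{1501}\,\phi(q)\min\{1,t/\sqrt q\}.$$

For $q>1/16$ we have $\phi(q)\le1\le16\phi(1/16)$. Restricting the supremum in $\omega$ to $q\le1/16$ thus loses at most a factor 16. Since $16\cdot1501<25000$, a suitable $q$ gives the claim. ■

### C.4. Proof of Corollary 3.1 (Monotonic Improvement and Convergence)

By Theorem 3.1 and the choice of $\pi_{k+1}$, every $\pi\in\Pi$ satisfies

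$$\eta_{\pi_{k+1}}\ge\mathcal L_{\pi_k}(\pi)-\omega(17\kappa)\ge\eta_\pi-\phi(\kappa)-\omega(17\kappa),\qquad\kappa=\kappa(\pi_k,\pi).$$

Taking $\pi=\pi_k$ gives monotonicity. All values lie in $[0,1]$, so $\eta_{\pi_{k+1}}-\eta_{\pi_k}\le1/K$ for some $k<K$. ■

### C.5. Proof of Proposition 4.1 (Stalling)

Let the states be independent and uniform on $\{0,1\}$, whatever the actions. A risky action pays $s$ and a safe action pays $1/4$. The policy $\pi_\theta$ plays the risky action with probability $\theta$ in both states. Then $\bar J_{\pi_\theta}=(1+\theta)/4$ and

$$\eta^{1/2}_{\pi_\theta}=\bar J_{\pi_\theta}-\tfrac\theta2\bar J_{\pi_\theta}-(1-\theta)\tfrac\theta4=\tfrac14-\tfrac18\theta(1-\theta).$$

The state distribution does not depend on the policy, so $\mathbb A(f)=J_{\tilde\pi}(f)-J_\pi(f)$. For a move from $\theta$ to $\theta+d$, the two advantage terms in (2) sum to $\theta d/8-|d|/8$. This is negative for $d\ne0$. ■

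### C.6. Proof of Theorem 4.1 (Mean-RMAD Safe Improvement Bound)

Lemma A.1 gives $|\bar J_{\tilde\pi}-m|\le\kappa$. Hence $J_{\tilde\pi}(|R-\bar J_{\tilde\pi}|)$ and $J_{\tilde\pi}(|R-m|)$ differ by at most $\kappa$. The function $|R-m|$ takes values in an interval of length one, so $J_{\tilde\pi}(|R-m|)$ and $\hat J(|R-m|)$ also differ by at most $\kappa$. Adding the three errors with weights $1,\lambda,\lambda$ proves the bound. The last statement follows as in C.4. ■

### C.7. Proof of Theorem 5.1 (Sharp RCVaR Safe Improvement Bound)

(a) We have

$$\eta^\alpha_\pi=\rho-\frac1\alpha\int_0^\rho F(x)\,dx,\qquad\eta^\alpha_{\tilde\pi}\ge\rho-\frac1\alpha\int_0^\rho\min\{\tilde F(x),\alpha\}\,dx .$$

For $x<\rho$ we have $F(x)<\alpha$, so Lemma 3.1 applies to $\{R\le x\}$ with $q=\alpha$. Integrate it over $x\in[0,\rho)$, using $\int_0^\rho\mathbf 1_{R\le x}\,dx=(\rho-R)_+$ and $\rho\le1$.

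(b) In Appendix B take $y=x^{5/2}$. For small $\alpha$, choose a small $x$ with $p=\alpha(1-\alpha)$. Then $x\sim\sqrt{\gamma\alpha}$ as $\alpha\to0$. For small $d$ we have $\tilde p<\alpha$, so the RCVaR drops by exactly $(\tilde p-p)/\alpha$. By (6) and the second-order expansion of the divergence,

$$\lim_{d\to0}\frac{\tilde p-p}\kappa=\frac{2(1-\gamma p)}{(1+x)^2}\Big[\frac1{h-x}+\frac{(1+2v)^2}{x-y}+\frac{4v^2}y\Big]^{-1}.$$

As $\alpha\to0$ the bracket is $(1+o(1))/x$, because $4v^2/y\le4x^{-1/2}$. The limit as $d\to0$ of the drop divided by $\kappa$ is therefore $(1+o(1))\,2x/\alpha=(1+o(1))\,2\sqrt{\gamma/\alpha}$. ■

### C.8. Proof of Theorem 6.1 (Optimal Coefficient for Light-Tailed Updates)

Put $\psi(p)=p\ln^2(8/p)=1/\ell'(p)$. On $(0,1]$ we have $\ln(8/p)>2$, so $\psi$ is increasing and $\ell$ is concave.

**Part (a).** We may assume $D_*>0$. Fix $x$ and put $B=\{R\le x\}$, $p=F(x)$ and $\tilde p=\tilde F(x)$. We claim that

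$$\ell(\tilde p)\le\ell(b(x))+4\kappa_*. \tag{8}$$

The two trajectory laws are equivalent, so (8) is clear if $p\in\{0,1\}$. It is also clear if $b(x)=1$. We exclude these cases.

Consider the policies $w^ze^{-\mathcal K_s(z)}\pi$ for $z\in[0,1]$. Let $\mathbb E_z$ be the corresponding expectation and $P(z)=\mathbb E_z\mathbf 1_B$. Put

$$M=\sum_{t\le N}\big(\ln w_t-\mathcal K'_{s_t}(z)\big),\qquad V=\sum_{t\le N}\mathcal K''_{s_t}(z)\ge0 .$$

Then $P'=\mathbb E_z[M\mathbf 1_B]$ and $P''=\mathbb E_z[(M^2-V)\mathbf 1_B]$. For fixed $N=n$, differentiation under the integral is valid because the $\ln w_t$ have uniformly bounded conditional exponential moments of every order. The derivatives are $O(n)$ uniformly in $z$, so we can average over $N$.

Each increment of $M$ has conditional moment generating function at most $e^{D_*\theta^2}$. With $\theta^2=3/(4\kappa_*)$, (3) gives

$$\mathbb E_z\cosh(\theta M)\le\mathbb Ee^{3N/(4H)}\le4.$$

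Apply Jensen's inequality conditionally on $B$ to the convex functions $\cosh\sqrt{\cdot}$ and $\exp$. We obtain

$$\mathbb E_z[M^2|B]\le\tfrac43\kappa_*\ln^2\frac8{P(z)},\qquad\mathbb E_z[N|B]\le\tfrac43H\ln\frac8{P(z)}. \tag{9}$$

Hence $(\ell\circ P)''\le P''/\psi(P)\le\frac43\kappa_*$. With $\xi=\ln(8/p)$ and $\zeta=P'(0)/p$, Taylor's formula gives

$$\ell(\tilde p)\le1/\xi+\zeta/\xi^2+\tfrac23\kappa_* . \tag{10}$$

Since $\mathcal K_s(0)=\mathcal K_s(1)=0$, we have $-\mathcal K_s'(0)\le D_*$. So $M\le\sum_t(w_t-1)+D_*N$ at $z=0$. By (5), (9) and $\xi>2$,

$$\mathbb A(\mathbf 1_B)/p\ge\zeta-\tfrac23\kappa_*\xi^2,\qquad\zeta^2\le\tfrac43\kappa_*\xi^2 .$$

The function $\chi(v)=\ln\max\{1+v,\frac12\}$ is nondecreasing and 2-Lipschitz, and $\chi(v)\ge v-v^2$. Therefore

$$\ln(b(x)/p)=\chi(\mathbb A(\mathbf 1_B)/p)\ge\zeta-\tfrac83\kappa_*\xi^2 .$$

By convexity of $v\mapsto1/(\xi-v)$,

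$$\ell(b(x))=\frac1{\xi-\ln(b(x)/p)}\ge\frac1\xi+\frac{\zeta}{\xi^2}-\frac83\kappa_* .$$

Together with (10), this proves (8).

Taking the infimum over $x'\ge x$ gives $\ell\circ\tilde F\le\ell\circ\check F+4\kappa_*$. Thus

$$\eta(\tilde F)\ge\eta(\max\{\tilde F,\check F\})\ge\eta(\check F)-4\Lambda_\eta\kappa_* .$$

**Part (b).** *The construction.* Let $\pi=\mathcal N(0,1)$ and $\tilde\pi=\mathcal N(\nu,1)$ in every state, with $\nu>0$ small. The state stores a uniform variable $U\in(0,1)$, drawn at the start, and the signs of all past actions. Under $\tilde\pi$ each sign has mean $\delta\ge\nu/\sqrt2$.

Let $m$ be the largest odd integer not exceeding $H$. Then $m\ge H/3$ and $\gamma^m\ge1/4$. Split time into blocks of length $m$ and take the majority sign of each block. Under $\tilde\pi$, a majority has mean $\beta=\delta\,\mathbb E|S_m|+O(\delta^2)$, where $S_m$ is a sum of $m$ fair signs. Hölder's inequality and $\mathbb ES_m^4\le3m^2$ give $\mathbb E|S_m|\ge\sqrt{m/3}$. For small $\nu$, therefore,

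$$\beta^2\ge m\delta^2/4\ge\kappa_*/12 .$$

Let $E_0=\mathcal S$ and $p_0=\tilde p_0=1$. For $k\ge1$, let $E_k$ be the set of states in which at least $k$ blocks are complete and the first $k$ majorities agree. Its occupancy probabilities are

$$p_k=2(\gamma^m/2)^k\ge2\cdot8^{-k},\qquad\tilde p_k=p_k\,\frac{(1+\beta)^k+(1-\beta)^k}2\ge p_k\Big(1+\tbinom k2\beta^2\Big).$$

On $E_k\setminus E_{k+1}$ put $W=p_{k+1}+U(p_k-p_{k+1})$. Under $d_{\mu,\pi}$, the variable $W$ is uniform. Under $d_{\mu,\tilde\pi}$, its distribution function $\Gamma$ interpolates the points $(p_k,\tilde p_k)$ linearly, so $\Gamma(v)\ge v$.

If $v\le1/32$ and $p_{k+1}<v\le p_k$, then $k\ge2$ and $\ln^2(8/v)\le(2k\ln8)^2\le70\binom k2$. Hence

$$\Gamma(v)\ge v+\beta^2\psi(v)/70\qquad(0<v\le1/32). \tag{11}$$

Given any distribution function $G$ on $[0,1]$, set $R=G^{-1}(W)$, where $G^{-1}$ is the quantile function. The reward laws under the two policies are $G$ and $\Gamma\circ G$.

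Under $\pi$, the conditional mean of $w_t-1$ given all signs is $\delta\operatorname{sign}(a_t)$. Reversing all signs preserves $R$ and $\mathbb P_\pi$. By (5), the update is neutral. The hypothesis then gives

$$\eta(G)-\eta(\Gamma\circ G)\le12C\beta^2\quad\text{for every }G. \tag{12}$$

*Iteration.* Fix $t>0$ and $\varepsilon\in(0,1/32)$, and let $G\ge\varepsilon$ on $[0,1)$. Take $\nu$ so small that $\beta^2\ln^2(8/\varepsilon)\le70$. For $v\in[\varepsilon,1/32]$, the right side of (11) is at most $2v$, and $\psi(2v)\le2\psi(v)$. So $\ell(\Gamma(v))\ge\ell(v)+\beta^2/140$.

Let $G_n$ result from $n=\lceil140t/\beta^2\rceil$ applications of $\Gamma$ to $G$. At every $x\in[0,1)$,

$$G_n(x)>1/32\quad\text{or}\quad\ell(G_n(x))\ge\ell(G(x))+t. \tag{13}$$

By (12), $\eta(G)-\eta(G_n)\le1680Ct+12C\beta^2$.

First take $G=\varepsilon$ on $[0,1)$ and $t=\ell(1/32)$. Then $G_n>1/32$ on $[0,1)$. Letting $\nu\to0$ gives $1/32-\phi(\varepsilon)\le1680\,C\,\ell(1/32)$. Letting $\varepsilon\to0$, we see that $C$ is at least a positive absolute constant.

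Next let $G\ge\varepsilon$ be arbitrary, and let $G'$ satisfy $\ell\circ G'\le\ell\circ G+t$. Where the second alternative of (13) holds, $G'\le G_n$. Where the first holds, $G'-G_n\le G'-G\le\psi(1)t$, and every $g\in\mathcal G$ has slope at most 32 on $[1/32,1]$. Thus $g\circ G'\le g\circ G_n+139t$. By (1), and letting $\nu\to0$,

$$\eta(G)-\eta(G')\le(1680C+139)\,t .$$

Replacing a general $G$ by $\max\{G,\varepsilon\}$ on $[0,1)$ preserves the condition on $G'$ and changes $\eta(G)$ by at most $\phi(\varepsilon)$, which tends to zero. So the restriction $G\ge\varepsilon$ can be dropped, and $\Lambda_\eta\le1680C+139$. Since $C$ is bounded below by an absolute constant, $C\ge c\Lambda_\eta$. ■
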